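\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\opt}{\mathrm{OPT}}

\begin{document}

\title{The Information Radius of Quality of Service Games in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized spectrum sharing scales only if a user can choose its channel without learning about the whole network. We determine how far a user must look in the spatial quality of service (QoS) satisfaction game of Southwell, Chen and Huang. Suppose that the users form a unit disk graph, know their positions, share $C$ channels, and have congestion thresholds of at most $T$. We give a deterministic rule that always selects an exact pure Nash equilibrium, and in which each user's choice depends only on the users within distance $O(T\log(2CT))$. The size and density of the network play no role. We also prove that every rule, even a randomized one, needs distance $\Omega(T\log T)$. For a fixed number of channels the answer is therefore $\Theta(T\log T)$ in the plane, and we show that it is $\Theta(T)$ on a line. These results concern information, and local computation is unrestricted. We obtain corresponding bounds for approximate equilibria, including under symmetric path loss interference with exponent greater than two. Finally, we show that the worst case price of anarchy of an interference graph with at least one edge is exactly one plus its local independence number. It is thus at most $6$ on unit disk graphs, however heterogeneous the users and channels are.
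\end{abstract}

\section{Introduction}

A large wireless network contains many devices with different quality of service (QoS) demands and only a few channels. Each device interferes with the devices near it. One would like each device's channel to be decided by what is near it too, so that adding a distant district to the network creates no new work for the rest.

There are two usual ways to decide. An operator can collect all the demands and compute an allocation, which uses global information by design. Alternatively the users can switch channels selfishly until they reach an equilibrium. Southwell, Chen and Huang \cite{sch} modeled the second way by \emph{spatial QoS satisfaction games}, and proved that $N$ users reach a pure Nash equilibrium within $O(N^2)$ updates. Each update is local, but the outcome need not be. One departure can admit a neighbor, which drives out the next user, and so on across the network.

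In this paper we ask whether such long range dependence can be avoided by selecting the right equilibrium. We call the distance that each user must see the \emph{information radius}. For unit disk networks we show that it is bounded independently of the network, and for a fixed number of channels we find its exact order.

\subsection{Related Work}

The model of \cite{sch} combines satisfaction games \cite{perlaza} with congestion games on graphs \cite{ahmad}. That paper identifies equilibrium selection as a difficulty. It bounds the price of anarchy on complete graphs by the ratio of the largest to the smallest threshold, and leaves the spatial case open. A result of Rosner and Tamir \cite{rt} on strongly maximal matchings amounts to the bound $2$ for complete graphs.

Hirvonen et al.\ \cite{hirvonen} connected equilibria of graphical games with distributed graph algorithms. The closest work to ours is by Balliu et al.\ \cite{balliu}, who solve local potential problems on bounded degree graphs in a polylogarithmic number of rounds. For locally optimal cuts with maximum degree $\Delta$, they prove the bounds $O(\Delta^2\log^6N)$ and $\Omega(\min\{\Delta,\sqrt N\})$. Chang and Dolatabadi \cite{cd} remove the dependence on $\Delta$ for a relaxed cut problem. When degrees are bounded and balls grow polynomially, the speedup technique of \cite{ckp} can reduce the dependence on $N$ further.

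These results do not determine the information radius. Degrees in a wireless network are not bounded by the thresholds, and under path loss all users interact. Also, the lower bound of \cite{balliu} uses large induced complete bipartite graphs, which unit disk graphs do not contain.

We borrow two ideas from \cite{balliu}: requiring larger gains in later phases, and confining changes by growing balls. Slow growth was used earlier to control majority dynamics and unfriendly colorings \cite{moran,ct}. Our penalized maximization is a discrete form of Ekeland's principle \cite{ekeland}, and colored tilings are standard in location aware algorithms \cite{suomela}. Our lower bound uses a discrete analogue of the sliding method \cite{bn}.

\subsection{Contributions}

Let $T$ bound the thresholds and let $C$ be the number of channels. Our rules use positions and unrestricted local computation.

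\begin{itemize}
\item \emph{Local equilibrium selection:} In unit disk games, radius $O(T\log(2CT))$ suffices for an exact pure Nash equilibrium. If dormant users ignore opportunities within an $\eps$ fraction of their thresholds, radius $O(\eps^{-1}\log(2CT))$ suffices.

\item \emph{Matching lower bounds:} Both bounds are optimal up to a constant factor when $T$ is large, $C$ is at most polynomial in $T$, and $1/T\le\eps\le1/12$. For exact equilibria on a line with fixed $C$, the radius is $\Theta(T)$.

\item \emph{Efficiency and robustness:} We find the exact worst case price of anarchy of every interference graph that has an edge. The exact equilibrium that we select absorbs changes to $k$ users within $8kT$ selfish updates.

\item \emph{Physical interference:} Under symmetric path loss with exponent $\alpha>2$, approximate equilibria also have a bounded radius. For $\alpha\le3$ and large $T$ we determine it up to logarithmic factors.
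\end{itemize}

Sections \ref{model} and \ref{results} give the model and the main results. Section \ref{physical} treats physical interference, Section \ref{algorithm} presents the selection algorithm, and Section \ref{conclusion} concludes. \textbf{The theorems are proved in the Appendix.}

\section{Spatial QoS Satisfaction Game}\label{model}

\subsection{Game model}

We use the threshold form of the game from \cite{sch}. It consists of:
\begin{itemize}
\item a finite set $\mathcal N$ of \textbf{users}, and $C$ \textbf{channels};
\item an undirected \textbf{interference graph} $G$ on $\mathcal N$;
\item a \textbf{threshold} $T_a\in\{0,1,\ldots,T\}$ for each user--channel \textbf{pair} $a=(n,c)$, where $T\ge1$.
\end{itemize}
Each user is either \textbf{active} on one channel or \textbf{dormant}. A \textbf{profile} is thus a set $X$ of pairs with at most one pair per user. Let $w_{ab}=1$ if the pairs $a,b$ have the same channel and adjacent users, and let $w_{ab}=0$ otherwise. Write
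\[
d_X(a)=\sum_{b\in X}w_{ab}.
\]
The user of a pair $a\in X$ is \textbf{satisfied}, with utility $1$, if $1+d_X(a)\le T_a$. Otherwise it is \textbf{suffering}, with utility $-1$. Dormant users have utility $0$. A profile without suffering users is \textbf{natural}. The maximum total utility is denoted by $\opt$. It is the largest size of a natural profile, since making a suffering user dormant raises the total.

In a \textbf{unit disk game} the users occupy points of the plane, which may coincide. Two users are adjacent exactly when their distance is at most $1$.

\subsection{Key game concepts}

\begin{definition}[\textbf{$\eps$-Equilibrium}]
Let $0\le\eps\le1/2$. A natural profile $X$ is an $\eps$-equilibrium if $d_X(a)\ge(1-\eps)T_a$ for every pair $a$ of every dormant user.
\end{definition}

Active users always have their demands met in full. For $\eps<1/T$, the $\eps$-equilibria are exactly the pure Nash equilibria. Throughout we write
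\[
\rho=\min\{T,1/\eps\},\qquad\text{with $\rho=T$ when $\eps=0$.}
\]

\begin{definition}[\textbf{Rule of Radius $R$}]
A rule of radius $R$ determines each user's strategy from $C,T,\eps$, its own identifier, and the identifiers, positions and thresholds of the users within distance $R$ of it. A randomized rule may also use a random string shared by all users.
\end{definition}

\subsection{Transformation to a potential with switching fees}\label{fees}

Let $e(X)=\sum_{\{a,b\}\subseteq X}w_{ab}$. It is shown in \cite{sch} that every better response update, meaning a unilateral move that raises the mover's utility, increases
\[
\Phi(X)=\sum_{a\in X}(T_a-\tfrac12)-e(X)
\]
by at least $1/2$. We attach a \textbf{fee} $f_a$ and a \textbf{value} $\theta_a$ to each pair:
\begin{equation}\label{eq:fees}
f_a=\max\{\eps T_a/4,\,1/8\},\qquad \theta_a=T_a-\tfrac12-f_a.
\end{equation}
Write $f(X)$ and $\theta(X)$ for sums over $X$, and put
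\[
\Psi(X)=\theta(X)-e(X).
\]
The fees are only a device for selecting an equilibrium. Nobody pays them, and the utilities are unchanged.

A \emph{profile on} $U\subseteq\mathcal N$ is one in which all users outside $U$ are dormant.

\begin{definition}[\textbf{Stability}]
A profile $X$ on $U$ is $\lambda$-stable on $U$ if
\[
\Psi(Y)-\Psi(X)\le\lambda f(X\sd Y)
\]
for every profile $Y$ on $U$. It is \emph{stable} if it is $1$-stable on $\mathcal N$.
\end{definition}

\begin{lemma}\label{lem:stable}
Let $X$ be $\lambda$-stable on $U$, with $\lambda\le1$. Then $d_X(a)\le\theta_a+f_a$ for $a\in X$, and $d_X(a)\ge\theta_a-f_a$ for each pair $a$ of a dormant user in $U$. With the choice \eqref{eq:fees}, $X$ is natural, and it is an $\eps$-equilibrium if $U=\mathcal N$.
\end{lemma}

\begin{proof}
The two inequalities follow by deleting or adding the pair $a$. Under \eqref{eq:fees} the first reads $d_X(a)\le T_a-1/2$, so $X$ is natural by integrality. The second says that the integer $z=T_a-d_X(a)$ satisfies $z-1/2\le2f_a$. If $z\ge1$, this forces $f_a=\eps T_a/4$, and then $z\le2z-1\le\eps T_a$.
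\end{proof}

\section{Properties of the Spatial Game}\label{results}

\subsection{Equilibria can be selected locally}

Our first theorem bounds the radius independently of the number of users, their density and their arrangement.

\begin{theorem}\label{thm:upper}
For every $0\le\eps\le1/2$ there is a deterministic rule of radius $O(\rho\log(2CT))$ that selects a stable $\eps$-equilibrium in every unit disk game. For $\eps=0$ and users on a line, radius $O(CT)$ suffices.
\end{theorem}

The rule is described in Section \ref{algorithm}, and the proof is in Appendix \ref{app:upper}. Suppose that users arrive, leave or change their demands in some region. Applying the rule again gives a new equilibrium, and no user farther from the region than the rule's radius changes its strategy. This remains true after any number of such events.

\subsection{No rule can use a smaller radius}

\begin{theorem}\label{thm:lower}
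Let $0\le\eps\le1/12$ and let $T$ exceed an absolute constant. A randomized rule that selects an $\eps$-equilibrium with probability greater than $1/2$ in every unit disk game has radius $\Omega(\rho\log T)$, for every $C\ge1$. For $\eps=0$ and users on a line, it has radius $\Omega(T)$.
\end{theorem}

For fixed $C$, Theorems \ref{thm:upper} and \ref{thm:lower} give the following information radii.
\begin{center}
\begin{tabular}{lc}
\hline
Pure Nash equilibrium, line & $\Theta(T)$\\
Pure Nash equilibrium, plane & $\Theta(T\log T)$\\
$\frac1T\le\eps\le\frac1{12}$, plane & $\Theta(\eps^{-1}\log T)$\\
\hline
\end{tabular}
\end{center}

The proof, in Appendix \ref{app:lower}, builds two games that differ only far from some user. That user is active in every equilibrium of one game and dormant in every equilibrium of the other. The difficulty is that nearby users form cliques, and a partly active clique can absorb a change in its surroundings. We tune the thresholds so that a transition through partly active cliques cannot stop anywhere along a chain. The signal weakens as it travels. In the plane it can be restored by merging four chains into one, and there is room to do this about $\log T$ times.

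\subsection{Price of anarchy}

The price of anarchy is $\opt$ divided by the smallest welfare of a pure Nash equilibrium. Let $\kappa(G)$ be the \textbf{local independence number} of $G$, the largest number of pairwise nonadjacent neighbors of one vertex.

\begin{theorem}\label{thm:poa}
On any interference graph $G$, every $\eps$-equilibrium $X$ satisfies
\[
\opt\le\Big(1+\frac{\kappa(G)}{1-\eps}\Big)|X|.
\]
If $G$ has an edge, some two-channel game on $G$ with thresholds in $\{0,1\}$ has price of anarchy exactly $1+\kappa(G)$.
\end{theorem}

The proof is in Appendix \ref{app:poa}. Among six points of a unit disk, two are within distance $1$, so unit disk graphs have $\kappa\le5$. A regular pentagon of circumradius $1$ with its center attains $5$. The worst case price of anarchy of unit disk games is therefore exactly $6$.

\subsection{Stable equilibria}

An arbitrary equilibrium can be fragile. Place users at the points $0,1,\ldots,2m$ of a line, with one channel. Give the even users threshold $1$ and the odd users threshold $2$. It is an equilibrium for exactly the even users to be active. If user $0$ leaves, then user $1$ joins, user $2$ leaves, and so on until everyone has moved. The equilibria of Theorem \ref{thm:upper} do not behave in this way.

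\begin{theorem}\label{thm:robust}
Let $X$ be stable for $\eps=0$, on any interference graph.
\begin{enumerate}
\item If the thresholds of $k$ users are changed within $\{0,\ldots,T\}$, every sequence of better response updates from $X$ in the new game has length at most $8kT$.
\item If all positive thresholds are at least $T_{\min}\ge1$, then $\opt\le2\,\frac{2T-1}{2T_{\min}-1}\,|X|$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:robust}. The first statement covers arrivals and departures, viewed as changes from or to zero thresholds. The second gives half of the optimum when all positive thresholds equal $T$.

\section{QoS Game with Physical Interference}\label{physical}

Real interference accumulates and has no sharp range. Fix a path loss exponent $\alpha>2$. In a \textbf{physical game}, distinct users at distance $z$ in the plane interfere on a common channel with weight
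\[
w_{ab}=g(z)=\min\{1,z^{-\alpha}\}.
\]
This symmetric model describes short links with equal powers. Thresholds are real numbers in $\{0\}\cup[1,T]$, and satisfaction still means $1+d_X(a)\le T_a$. Since interference is no longer integral, an $\eps$-equilibrium is now a natural profile with $1+d_X(a)\ge(1-\eps)T_a$ for all pairs $a$ of dormant users.

\begin{theorem}\label{thm:physical}
Let $0<\eps\le1/2$ and $\ell_0=(T/\eps)^{1/(\alpha-2)}$. For $\alpha\ne3$ there is a deterministic rule of radius
\[
O\big((\ell_0+\eps^{-1})\log(CT/\eps)\big)
\]
that selects an $\eps$-equilibrium in every physical game. For $\alpha=3$ the summand $\eps^{-1}$ is replaced by $\eps^{-1}\log(T/\eps)$. For $T$ above a constant, every randomized rule that always succeeds with probability greater than $1/2$ has radius $\Omega(\ell_0)$. All constants depend only on $\alpha$.
\end{theorem}

The proof is in Appendix \ref{app:physical}. The bounds match up to logarithmic factors when $T\ge\eps^{3-\alpha}$, which always holds for $\alpha\le3$. In that range a user needs to see little more than the region whose total interference it can notice.

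\section{Distributed Algorithm}\label{algorithm}

One algorithm serves both models. In this section we assume only that the weights $w_{ab}$ are symmetric, nonnegative, and zero beyond some distance $\ell\ge1$, and that the fees are positive. Unit disk games have $\ell=1$.

We admit the users in four batches and raise the fees with each batch. Let $X$ be $\lambda$-stable on $U$, where $0\le\lambda\le3/4$. Let $U'\supseteq U$ and $\lambda'=\lambda+1/4$. We call the users of $U'\setminus U$ \emph{new}. An \textbf{extension} of $X$ is a profile $Y$ on $U'$ that maximizes
\begin{equation}\label{eq:ext}
\Psi(Y)-\lambda'f(X\sd Y).
\end{equation}
Every extension is $\lambda'$-stable on $U'$, because for any profile $Z$ on $U'$,
\begin{align*}
\Psi(Z)-\Psi(Y)&\le\lambda'\big(f(X\sd Z)-f(X\sd Y)\big)\\
&\le\lambda'f(Y\sd Z).
\end{align*}
We call $r$ a \textbf{confinement radius} if, in every such extension, each user that changes strategy is within distance $r$ of a new user. The Appendix shows that small confinement radii exist.

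\begin{algorithm}[t]
\caption{Local equilibrium selection}\label{alg}
\KwIn{The range $\ell$ and a confinement radius $r$.}
Tile the plane by half-open squares of side $\sigma=2r+2\ell$. Color them $1,2,3,4$ by the parities of their two indices.\\
Let $X^0=\emptyset$.\\
\For{$j=1$ \KwTo $4$}{
Let $U_j$ be the set of users in tiles of color at most $j$.\\
\ForEach{tile $Q$ of color $j$, in parallel}{
Let $Z_Q$ be the users of $U_j$ within distance $r$ of $Q$.\\
Maximize $\Psi(Y)-\frac j4f(X^{j-1}\sd Y)$ over the profiles $Y$ that agree with $X^{j-1}$ outside $Z_Q$. Break ties lexicographically.
}
Obtain $X^j$ by applying the changes of all these tiles.
}
\Return $X^4$
\end{algorithm}

\begin{lemma}\label{lem:alg}
Algorithm \ref{alg} is a rule of radius $24(r+\ell)$, and its output is stable.
\end{lemma}

\begin{proof}
The profile $X^0$ is $0$-stable on the empty set. Assume that $X^{j-1}$ is $\frac{j-1}4$-stable on $U_{j-1}$. The sets $Z_Q$ of phase $j$ are at distance at least $2\ell$ from each other, so they do not interact. Among the profiles that agree with $X^{j-1}$ outside their union, the objective \eqref{eq:ext} is therefore a constant plus one term for each tile. Hence $X^j$ maximizes it among these profiles. By confinement every extension is one of these profiles. Thus $X^j$ is itself an extension, and is $\frac j4$-stable on $U_j$.

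A tile's computation reads only the data and strategies within distance $r+\ell$ of the tile. This region has diameter less than $3\sigma$, so four phases give radius at most $12\sigma$.
\end{proof}

In a unit disk game the maximizers are natural, so each $Z_Q$ holds $O(CTr^2)$ active users. Exhaustive search thus takes polynomial time for fixed $C$ and $T$. We do not claim a polynomial bound when these parameters grow.

\section{Conclusion}\label{conclusion}

Selfish updates can carry a disturbance across a whole network. Even so, every unit disk QoS satisfaction game has a pure Nash equilibrium in which each choice is determined by a bounded neighborhood. For a fixed number of channels the required radius is $\Theta(T\log T)$, and every pure Nash equilibrium achieves at least a sixth of the optimum.

Three questions remain open. We do not know whether the dependence on $C$ in Theorem \ref{thm:upper} is necessary, whether the summand $\eps^{-1}$ in Theorem \ref{thm:physical} is necessary, or whether the optimal radius can be attained with computation polynomial in $T$ and $C$.

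\begin{appendix}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We first show that changes away from the new users must be supported by further changes around them. The lemma holds under the general assumptions of Section \ref{algorithm}. For a set of pairs $D$ and a set of users $I$, let $D_I$ be the pairs of $D$ whose users are in $I$. Write $w(D,D')=\sum_{a\in D,\,b\in D'}w_{ab}$.

\begin{lemma}\label{lem:cut}
Let $Y$ be an extension of $X$ and let $D=X\sd Y$. Partition $U'$ into sets $I,J,O$, where $I$ contains no new user. Then
\[
\tfrac14f(D_I)\le\theta(D_J)+f(D_J)+w(D_I,D_O).
\]
\end{lemma}

\begin{proof}
Let $W=X\cap Y$, $P=Y\setminus X$ and $M=X\setminus Y$. Define
\[
X'=W\cup P_I\cup M_O,\qquad Y'=W\cup M_I\cup P_O.
\]
These are profiles in which the changed users of $J$ are dormant. Moreover $X'$ is a profile on $U$, since $I\subseteq U$.

Compare $\Psi(X')+\Psi(Y')$ with $\Psi(X\setminus M_J)+\Psi(Y\setminus P_J)$. All terms cancel except the interactions between $D_I$ and $D_O$. The difference is
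\[
w(M_I,M_O)+w(P_I,P_O)-w(P_I,M_O)-w(M_I,P_O),
\]
which is at least $-w(D_I,D_O)$. Deleting a pair $a$ lowers $\Psi$ by at most $\theta_a$. Hence
\begin{multline}\label{eq:glue}
\Psi(X')+\Psi(Y')-\Psi(X)-\Psi(Y)\\
\ge-\theta(D_J)-w(D_I,D_O).
\end{multline}

Now $X\sd X'=D_I\cup M_J$ and $X\sd Y'=D\setminus(D_I\cup P_J)$. The stability of $X$ and the optimality of $Y$ give
\begin{align*}
\Psi(X')-\Psi(X)&\le\lambda\big(f(D_I)+f(M_J)\big),\\
\Psi(Y')-\Psi(Y)&\le-\lambda'\big(f(D_I)+f(P_J)\big).
\end{align*}
The right sides sum to at most $f(D_J)-\frac14f(D_I)$. Combining this with \eqref{eq:glue} proves the lemma.
\end{proof}

By Lemmas \ref{lem:stable} and \ref{lem:alg}, it remains to find a confinement radius. Suppose that user $u$ changes in an extension, and that no new user is within distance $r$ of $u$, where $r$ is a positive integer. We bound $r$. Both $X$ and $Y$ are natural by Lemma \ref{lem:stable}, so a clique holds at most $T$ active users per channel in each. Thus a clique holds at most $2CT$ pairs of $D$.

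\subsubsection{The plane}
Let $m_i$ be the total fee of the pairs of $D$ within distance $i$ of $u$. Then $m_0\ge1/8$. For $i<r$, apply Lemma \ref{lem:cut} with $I$, $J$ and $O$ the users whose distance from $u$ lies in $[0,i]$, $(i,i+1]$ and $(i+1,\infty)$. Here $w(D_I,D_O)=0$, and \eqref{eq:fees} gives $\theta_a+f_a\le T_a\le8\rho f_a$. So
\[
\tfrac14m_i\le8\rho\,(m_{i+1}-m_i),
\]
and hence $m_r\ge\frac18\big(1+\frac1{32\rho}\big)^r$.

Divide the plane into half-open square \emph{cells} of side $1/2$. The users in a cell form a clique, and the disk of radius $r$ about $u$ meets at most $(4r+1)^2$ cells. Every fee is at most $T/8$. Therefore
\begin{equation}\label{eq:growth}
\Big(1+\frac1{32\rho}\Big)^r\le2CT^2(4r+1)^2.
\end{equation}
Take $r=\lceil\gamma\rho\ln(2CT)\rceil$. The left side is at least $(2CT)^{\gamma/64}$. Since $\rho\le T$, the right side is $O(\gamma^2(2CT)^6)$. So \eqref{eq:growth} fails for a large absolute constant $\gamma$, and this $r$ is a confinement radius.

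\subsubsection{The line}
Here $\eps=0$, so all fees equal $1/8$. Let $k_i\ge1$ count the pairs of $D$ within distance $i$ of $u$. For $1\le i<r$, apply Lemma \ref{lem:cut} with the same $I$ and with $J=\emptyset$. Only pairs at distances in $(i-1,i]$ and $(i,i+1]$ interact across the partition, so
\[
\frac{k_i}{32}\le(k_i-k_{i-1})(k_{i+1}-k_i)\le\frac{(k_{i+1}-k_{i-1})^2}4.
\]
Thus $k_{i+1}\ge k_{i-1}+\sqrt{k_{i-1}/8}$, which implies $\sqrt{k_{i+1}}\ge\sqrt{k_{i-1}}+1/9$. For $r=2j$ we obtain $k_r\ge j^2/81$. The users within distance $r$ of $u$ are covered by $4j$ cliques, so $k_r\le8CTj$. Hence $j\le648CT$, and $1300CT$ is a confinement radius. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use one channel, and set all thresholds on any other channels to zero.

Let $H$ be a rooted tree whose nodes have positive integer \emph{sizes} $s_v\le S$. Its \emph{blow-up} replaces each node $v$ by a clique of $s_v$ users, and completely joins the cliques of adjacent nodes. If $H$ is an induced subgraph of the square grid $\mathbb Z^2$, we realize the blow-up as a unit disk graph by placing each clique at its grid point.

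A node is \emph{inner} if it is neither the root nor a leaf. For an inner node $v$, let $A_v$ be the total size of its children and let $B_v$ be the size of its parent.

\begin{lemma}\label{lem:force}
Suppose that every inner node satisfies
\begin{equation}\label{eq:force}
2s_v\le A_v+B_v\le4s_v,\qquad A_v-B_v\ge8+12\eps s_v,
\end{equation}
and let $o$ be a node of depth $2$. There are two games on the blow-up, with thresholds at most $4S$ and differing only at the leaves, with the following property. All users of $o$ are active in every $\eps$-equilibrium of the first game, and all are dormant in every $\eps$-equilibrium of the second.
\end{lemma}

\begin{proof}
At an inner node, dropping the subscript $v$, put $h=(A+B)/2$ and
\[
\tau(q)=qs+h\big(\tfrac32-q\big),\qquad0\le q\le1.
\]
Since $s\le h\le2s$, the function $\tau$ is positive, nonincreasing and at most $3s$. Give the $j$th user of the node the threshold $\lceil\tau((j-1)/s)\rceil$, for $j=1,\ldots,s$. Give the users of the root threshold $0$.

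In the first game, label the nodes of even depth \emph{full} and those of odd depth \emph{empty}. In the second game, reverse the labels. Give threshold $4S$ to the users of full leaves and threshold $0$ to the users of empty leaves.

Fix an $\eps$-equilibrium of either game. Let $p_v$ be the fraction of active users at $v$ if $v$ is labeled full, and the fraction of dormant users if it is labeled empty. We must show that $p_o=1$. Every leaf has $p_v=1$. Indeed a user with threshold $0$ cannot be active, and a user with threshold $4S$ and fewer than $2S$ neighbors cannot be dormant.

Suppose that $p_o<1$. Among the nodes with $p_v<1$, choose $v$ to minimize $2p_v-\operatorname{depth}(v)$. The minimum is negative, because it is negative at $o$. So $v$ is not the root, and hence it is inner. Write $p=p_v$ and
\[
\varphi=\min\{1,p+\tfrac12\},\qquad\psi=\max\{0,p-\tfrac12\}.
\]
By the choice of $v$, each child $u$ has $p_u\ge\varphi$, and the parent $u'$ has $p_{u'}\ge\psi$. Note that
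\begin{equation}\label{eq:ramp}
\varphi+\psi=p+\tfrac12,\qquad\varphi-\psi\ge\tfrac12.
\end{equation}
Let $x$ be the number of active users at $v$, and let $y$ be the number at the nodes adjacent to $v$. Those nodes all carry the label opposite to that of $v$.

\emph{Case 1: $v$ is labeled full.} Then $x=ps<s$, and by \eqref{eq:ramp},
\begin{align*}
y&\le A(1-\varphi)+B(1-\psi)\\
&=h(2-\varphi-\psi)-\tfrac{A-B}2(\varphi-\psi)\\
&\le h\big(\tfrac32-p\big)-\tfrac{A-B}4.
\end{align*}
By \eqref{eq:force}, $(A-B)/4>3\eps s\ge\eps\tau(p)$, so $x+y<(1-\eps)\tau(p)$. One of the first $x+1$ users of $v$ is dormant. Its threshold is at least $\tau(p)$, and it has $x+y$ active neighbors. This contradicts the equilibrium condition.

\emph{Case 2: $v$ is labeled empty.} Put $q=1-p$, so that $x=qs\ge1$. By \eqref{eq:ramp},
\[
y\ge A\varphi+B\psi\ge h\big(\tfrac32-q\big)+\tfrac{A-B}4.
\]
Hence $x+y\ge\tau(q)+2$. Some active user of $v$ has index at least $x$, so its threshold is at most
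\[
\lceil\tau(q-1/s)\rceil<\tau(q)+\frac{h-s}s+1\le\tau(q)+2.
\]
This user is suffering, which is again a contradiction.
\end{proof}

Suppose that all leaves are farther than $R$ from $o$. Under a rule of radius $R$, a user of $o$ is active with the same probability in both games, so the rule fails in one of them with probability at least $1/2$. It remains to build induced grid trees that satisfy \eqref{eq:force}, have $4S\le T$, and have all leaves far from $o$.

\subsubsection{A path}
Place nodes at $(0,0),\ldots,(D,0)$, with the root at the origin. Let
\[
s_0=1,\qquad s_{i+1}=s_i+g_i,\qquad g_i=4+\lceil12\eps s_i\rceil.
\]
At an inner node, $A_i-B_i=g_i+g_{i-1}\ge8+12\eps s_i$. Also $A_i+B_i-2s_i=g_i-g_{i-1}$ lies in $[0,s_i]$, because $12\eps\le1$. So \eqref{eq:force} holds. From $s_{i+1}\le(1+12\eps)s_i+5$ we get $S=s_D\le(5D+1)e^{12\eps D}$. The leaf is at distance $D-2$ from $o$.

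For $\eps=0$, taking $D=\lfloor(T-4)/20\rfloor$ proves the bound $\Omega(T)$ on a line.

If $T\ge\rho^2$, then $\rho=1/\eps$. Taking $D=\lfloor\rho\ln T/48\rfloor$ gives
\[
4S\le(\sqrt T\ln T+4)\,T^{1/4}\le T
\]
for large $T$. This proves the bound $\Omega(\rho\log T)$ in this case.

\subsubsection{A branching tree}
Now suppose that $T<\rho^2$, so that $\rho$ is large. This includes the case $\eps=0$. Let $K\ge1$ be the largest integer with $288\cdot4^K\le\rho$. Put $M=4^K$, $L=3M$, and $b_k=M/(2\cdot4^k)$ for $0\le k<K$. Each $b_k$ is an integer and at least $2$.

Start with the path $(-2,0),(-1,0),(0,0)$, rooted at $(-2,0)$. The node $o=(0,0)$ is the \emph{hub} of generation $0$. A hub of generation $k<K$ receives the following gadget, in coordinates relative to that hub. Its children are two \emph{forks}, at $(0,\pm1)$. Two grid paths leave the upper fork:
\begin{align*}
&(0,1)\to(2,1)\to(2,b_k)\to(M,b_k),\\
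&(0,1)\to(0,3b_k)\to(M,3b_k).
\end{align*}
Their mirror images leave the lower fork. The four endpoints are hubs of generation $k+1$, and the hubs of generation $K$ are the leaves. Each path has length at most $M+3b_k\le L$.

We check that this tree is induced in the grid. A single gadget has no extra adjacencies, since $M\ge4$ and $b_k\ge2$. For $k<K$, the hubs of generation $k$ lie in column $kM$ and are at least $8b_k$ apart. This follows by induction, because the hubs they produce are at least $2b_k$ apart and $b_k=4b_{k+1}$. Each gadget stays within height $3b_k$ of its hub, so gadgets of the same generation are not adjacent. Finally, column $kM-1$ contains only the parents of the hubs of generation $k$, so there are no extra adjacencies between generations.

For the purpose of assigning sizes, count the root as a fork. Let $j_v\le L$ be the tree distance from $v$ to the nearest fork among $v$ and its ancestors, and set
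\[
s_v=8(2L+j_v).
\]
The inner nodes are then of three kinds, with $1\le j\le L$:
\begin{center}
\begin{tabular}{lccc}
\hline
 & $s/8$ & $A/8$ & $B/8$\\
\hline
path node & $2L+j$ & $2L+j+1$ & $2L+j-1$\\
hub & $2L+j$ & $4L$ & $2L+j-1$\\
fork & $2L$ & $4L+2$ & $2L+j$\\
\hline
\end{tabular}
\end{center}
Each row satisfies $2s\le A+B\le4s$ and $A-B\ge16$. With $S=24L$ we have $4S=288M\le\rho\le T$ and $12\eps S\le3\eps\rho\le3$. Hence \eqref{eq:force} holds.

All leaves lie in column $KM$. Since $M>\rho/1152$ and $\rho>\sqrt T$, their distance from $o$ is $\Omega(\rho\log\rho)=\Omega(\rho\log T)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:poa}}\label{app:poa}

We use the Caro--Wei inequality \cite{as}: every graph has an independent set of size at least $\sum_v1/(1+\deg v)$.

Let $Y$ be a natural profile of size $\opt$, and let $Y_0$ consist of its pairs whose users are dormant in $X$. Then $|Y|\le|X|+|Y_0|$. Each $a\in Y_0$ has $T_a\ge1$ and $d_X(a)\ge(1-\eps)T_a$. So
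\[
(1-\eps)|Y_0|\le\sum_{a\in Y_0}\frac{d_X(a)}{T_a}
=\sum_{b\in X}\ \sum_{a\in Y_0:\,w_{ab}=1}\frac1{T_a}.
\]
Fix $b$. The users in the inner sum are neighbors of the user of $b$, and they all share one channel in $Y$. Let $F$ be the subgraph that they induce. Since $Y$ is natural, each $T_a$ is at least one plus the degree of its user in $F$. By the Caro--Wei inequality the inner sum is at most $\kappa(G)$. This proves the upper bound.

For the lower bound, take a user $v$ with $\kappa(G)$ pairwise nonadjacent neighbors. Give $v$ and these neighbors threshold $1$ on channel $1$, give $v$ threshold $1$ on channel $2$, and set all other thresholds to $0$. The profile $\{(v,1)\}$ is a pure Nash equilibrium of welfare $1$. Placing $v$ on channel $2$ and the neighbors on channel $1$ gives welfare $1+\kappa(G)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:robust}}\label{app:robust}

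For $\eps=0$ all fees are $1/8$ and $\Psi(Y)=\Phi(Y)-|Y|/8$. Stability therefore says that
\begin{equation}\label{eq:entry}
\Phi(Y)-\Phi(X)\le\tfrac14|Y\setminus X|\quad\text{for every profile }Y.
\end{equation}

For Statement 1), let $\Phi'$ be the potential of the new game. It differs from $\Phi$ by at most $kT$ on every profile. If $t$ better response updates lead from $X$ to $Y$, then $|Y\setminus X|\le t$, and
\[
t/2\le\Phi'(Y)-\Phi'(X)\le t/4+2kT.
\]
Hence $t\le8kT$.

For Statement 2), let $Y$ be a natural profile of size $\opt$. Then $e(Y)\le\frac12\sum_{a\in Y}(T_a-1)$, so $\Phi(Y)\ge T_{\min}|Y|/2$. Also $\Phi(X)\le(T-\frac12)|X|$. Substituting in \eqref{eq:entry} gives $(2T_{\min}-1)|Y|\le2(2T-1)|X|$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:physical}}\label{app:physical}

The positive constants $c_1,c_2,\ldots$ depend only on $\alpha$. Cells are again squares of side $1/2$.

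\subsubsection{Truncation}
Suppose that each cell holds at most $T$ active users per channel. Summing over cells, the interference received from beyond distance $\ell\ge1$ is at most $c_1T\ell^{2-\alpha}$. Choose $\ell\ge1$ with $\ell=\Theta(\ell_0)$ so that this is at most $\eps/2$.

Set all weights at distances greater than $\ell$ to zero, discard the pairs with $T_a=0$, and replace \eqref{eq:fees} by
\[
f_a=\eps T_a/4,\qquad\theta_a=(1-3\eps/4)T_a-1.
\]
The two inequalities of Lemma \ref{lem:stable} hold with the same proof. For the truncated weights they give $1+d_X(a)\le(1-\eps/2)T_a$ for active pairs, and $1+d_X(a)\ge(1-\eps)T_a$ for pairs of dormant users.

Weights inside a cell equal $1$. So each active pair's threshold is at least the number of active users on its channel in its cell, and that number is at most $T$. Restoring the omitted weights therefore adds between $0$ and $\eps/2\le\eps T_a/2$ to each $d_X(a)$. Hence a stable profile of the truncated game is an $\eps$-equilibrium of the physical game. By Lemma \ref{lem:alg}, it suffices to find a confinement radius for the truncated game.

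\subsubsection{Confinement}
Let $Y$ be an extension of $X$, let $D=X\sd Y$, and let $u$ be a user that changes. Let $\mu(t)$ be the sum of the thresholds of the pairs of $D$ within distance $t$ of $u$, so that $\mu(0)\ge1$. Let $L\ge\ell$, and suppose that no new user is within distance $t+2L$ of $u$.

Apply Lemma \ref{lem:cut} with $J=\emptyset$ and with $I$ the users within distance $t'$ of $u$, and integrate over $t'\in[t,t+L]$. Two pairs $a,b$ at distance $z_{ab}$ are separated for a set of values $t'$ of length at most $z_{ab}$. If they are ever separated and $w_{ab}>0$, both belong to the set $D'$ of pairs of $D$ within distance $t+2L$ of $u$. Thus
\begin{equation}\label{eq:average}
\frac{\eps L}{16}\,\mu(t)\le\sum_{\{a,b\}\subseteq D'}w_{ab}z_{ab}.
\end{equation}

Fix a channel, and let $k_Q$ be the number of pairs of $D'$ on that channel in cell $Q$. If $k'$ of them belong to $X$ and $k''$ to $Y$, their thresholds sum to at least $k'^2+k''^2\ge k_Q^2/2$. For pairs in cells $Q,Q'$ whose centers are at distance $z$, we have $w_{ab}z_{ab}\le c_2(1+z)^{1-\alpha}$, and $w_{ab}=0$ if $z>\ell+1$. We use $k_Qk_{Q'}\le(k_Q^2+k_{Q'}^2)/2$ and sum over cells and channels. This bounds the right side of \eqref{eq:average} by
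\[
c_3\Lambda\,\mu(t+2L),\qquad\text{where }\Lambda=\int_1^{2\ell}z^{2-\alpha}\,dz.
\]
With $L=\max\{\ell,32c_3\Lambda/\eps\}$ we obtain $\mu(t+2L)\ge2\mu(t)$.

So if no new user is within distance $2jL$ of $u$, then
\[
2^j\le\mu(2jL)\le2CT^2(8jL+2)^2.
\]
Since $L$ is polynomially bounded in $T/\eps$, this fails for some $j=O(\log(CT/\eps))$. For that $j$, the value $2jL$ is a confinement radius. Finally, $\Lambda/\eps$ is $O(\ell^{3-\alpha}/\eps)=O(\ell_0)$ for $\alpha<3$, is $O(\eps^{-1}\log(T/\eps))$ for $\alpha=3$, and is $O(\eps^{-1})$ for $\alpha>3$. This proves the upper bound.

\subsubsection{Lower bound}
Let $\zeta=\sum_{z\in\mathbb Z^2}g(|z|)$, which is finite because $\alpha>2$. Let $T\ge8\zeta$ and $R\ge1$. Place one user with threshold $1+3\eps$ at the origin. Place $\lfloor T/(4\zeta)\rfloor$ \emph{outer} users at each grid point $z$ with $R<|z|\le3R$.

In the first game the outer users have threshold $0$ and are dormant. The central user must then be active, since $(1-\eps)(1+3\eps)>1$.

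In the second game the outer users have threshold $T$. Each has $1+d_X(a)\le T/4+1<(1-\eps)T$ in every profile, so all of them must be active. Their interference at the origin is at least $c_4TR^{2-\alpha}$. This exceeds $3\eps$ when $R=c_5\ell_0$ with $c_5$ small, and this $R$ is at least $1$ for large $T$. The central user must then be dormant.

The two games agree within distance $R$ of the origin, so a rule of radius $R$ fails in one of them with probability at least $1/2$. \hfill$\Box$

\end{appendix}

\end{document}
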